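\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\F{\mathcal F}
\def\U{\mathcal U}
\def\one{\mathbf 1}

\title{When does the auxiliary problem solve the mean field\\
advertising model with carryover effect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gozzi, Masiero and Rosestolato, 2024 (\cite{GMR}) solve a mean field advertising problem with carryover effect and linear rewards through an auxiliary problem, in which the constraint $z=\E[u]$ is replaced by $z=u$. We determine how far this substitution is valid. We keep their quadratic costs and unconstrained controls, and assume nonzero noise, no discounting and no dead time. The reward is any $C^3$ function of the goodwill $x$ and of its mean $m$ with bounded second and third derivatives, concave or not.

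If the mean enters the state equation, we prove that a control which is optimal for both problems is deterministic, and that the reward is then affine in $x$ along the optimal mean path. This remains true if the auxiliary problem is given any other reward of the same class. Among time independent rewards, the substitution can work from every initial time and goodwill only for the rewards $\alpha x+\psi(m)$ and, if the mean does not enter the state equation, for one quadratic family. In that family it does work, with random optimal controls. Finally, we give a necessary and sufficient condition for the auxiliary value to be a lower bound of the true one for all additive rewards that are concave in $m$. The condition involves neither the carryover nor the noise.
\end{abstract}

\textbf{Key words}: Mean field control; Optimal advertising; Delay in the control; Deterministic optimal controls; Inverse optimal control.

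\tableofcontents

\section{Introduction}

In the goodwill model of Nerlove and Arrow \cite{NA}, advertising builds up a stock which depreciates over time. Stochastic versions in which spending acts with a distributed delay, the carryover effect, were studied in \cite{GM,GMS}. In \cite{GMR} mean field terms are added, and a planner chooses the advertising of a large chain of shops. The result is a McKean--Vlasov control problem in infinite dimension, of the type considered in \cite{CGKPR}. Game versions are treated in \cite{RR,SW}.

The method of \cite{GMR} is to treat the mean spending $z$ as a second control, subject to $z=\E[u]$, and then to replace this constraint by $z=u$. The auxiliary problem so obtained is accessible to dynamic programming. It also has an economic meaning. It is the problem of a manager who maximizes the profit of one shop supposing that all the others copy its spending, a rule of behavior called Kantian in \cite{La,Ro}. For rewards that are linear in the state, both problems have deterministic optimal controls, and these coincide \cite[Section 4]{GMR}.

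Determinism is used there as a sufficient condition. We ask whether it is necessary: \emph{can the two problems share an optimal control which reacts to the noise?} This is what is needed for the auxiliary problem to produce a true feedback policy for the planner. The question does not seem to have been raised. Concerning the two values, it is remarked in \cite[Section 4.1]{GMR} that their relation is unknown in general.

We work with the quadratic costs and the unconstrained controls of \cite[Section 4.2]{GMR}, without discounting or dead time, and with smooth nonlinear rewards (Assumptions \ref{ass1} and \ref{ass2}). The answer depends on the coefficient $a_1$ of the mean goodwill in the state equation. If $a_1\ne0$ it is negative. This holds for each single initial datum, needs no concavity, and cannot be remedied by giving the manager a different smooth reward (Theorem \ref{main}). If $a_1=0$ it is positive, but among time independent rewards only one quadratic family has this property from all initial times and goodwill levels (Theorem \ref{class}). For additive rewards we also obtain a sharp criterion for the two values to be ordered (Theorem \ref{comp}).

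Besides \cite{GMR}, the closest results we know go in the direction of sufficiency. That a structure linear in the state makes open loop controls optimal is classical, see \cite{DFJ,Fe} for differential games and \cite{GM} for the model with carryover. When all the noise is common to the shops, an exact reduction of the mean field problem to finitely many agents is proved, under regularity assumptions, in \cite{DGSW}. Here the noise is idiosyncratic. Theorem \ref{main} may be read as a result of inverse optimal control in the sense of \cite{Ka}: it exhibits controls which no reward in a given class makes optimal.

Several tools are borrowed. These are Titchmarsh's convolution theorem \cite{Ti}, the contraction argument for forward-backward equations on short intervals \cite{An}, differentiation along Cameron--Martin shifts as in \cite{Bi}, the conservation of the Wronskian of two Jacobi fields, and the splitting of a control into mean and fluctuation (see e.g.\ \cite{Yo}).

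The sections are arranged in this way.
\begin{itemize}
\item Section \ref{s2} states the two problems and the assumptions.
\item Section \ref{s3} writes them in convolution form and determines what a deterministic optimal control requires of the reward.
\item Section \ref{s4} deals with common optimal controls. The main theorem is stated in Subsection \ref{s41} and proved in Subsections \ref{s42} and \ref{s43}. The classification is in Subsection \ref{s44}.
\item Section \ref{s5} compares the two values.
\end{itemize}

\section{Formulation of the problem}\label{s2}

Let $W$ be the canonical real Brownian motion on $[0,T]$ and $(\F_t)$ its augmented filtration, and write $\E_t=\E[\,\cdot\,|\F_t]$. Let $\U$ be the space of real, square integrable, progressively measurable processes. We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and the product of $L^2(0,T)$. For $u\in\U$, extended to $[-d,0]$ by a given history $\delta$, the goodwill solves
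\begin{equation}\label{state}
dX_t=\Big[a_0X_t+a_1\E X_t+b_0u_t+\int_{-d}^0b_1(\theta)u_{t+\theta}\,d\theta\Big]dt+\sigma\,dW_t,\qquad X_0=x_0 .
\end{equation}
Advertising costs $\gamma_0u_t^2+\gamma_1(\E u_t)^2$ per unit of time. The following two assumptions hold throughout.

\begin{assumption}\label{ass1}$\quad$
\begin{enumerate}
\item $a_0,a_1\in\R$ and $\sigma,\gamma_0,\gamma_1>0$.
\item $b_0\ge0$, $b_1\in L^2([-d,0];\R^+)$ and $\delta\in L^2([-d,0];\R)$.
\item There is no dead time: $b_0+\int_{-\varepsilon}^0b_1>0$ for every $\varepsilon\in(0,d]$.
\end{enumerate}
\end{assumption}

We set $a=a_0+a_1$ and $\gamma=\gamma_0+\gamma_1$. To treat the running reward $f(t,x,m)$ and the terminal reward $g(x,m)$ together, we put $F(t,\cdot)=f(t,\cdot)$ for $t<T$ and $F(T,\cdot)=g$. We let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Integrals in $\nu$ up to $T$ always include this mass.

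\begin{assumption}\label{ass2}
$F$ is Borel and of class $C^3$ in $(x,m)$. The functions $F(t,0,0)$ and $\nabla F(t,0,0)$, and all the second and third derivatives in $(x,m)$, are bounded.
\end{assumption}

With $z=\E u$ and $m=\E X$, the \emph{original problem} is to maximize over $\U$
\begin{equation}\label{J}
J(u)=\E\int_0^TF(t,X_t,m_t)\,\nu(dt)-\gamma_0\E\|u\|^2-\gamma_1\|z\|^2 .
\end{equation}
In the \emph{auxiliary problem}, $m$ is replaced, both in \eqref{state} and in the reward, by the solution of
\[
dM_t=\Big[aM_t+b_0u_t+\int_{-d}^0b_1(\theta)u_{t+\theta}\,d\theta\Big]dt,\qquad M_0=x_0,
\]
and $z$ is replaced by $u$. Subtracting the two equations, we see that the goodwill is then $M+\xi$, where
\[
\xi_t=\sigma\int_0^te^{a_0(t-s)}dW_s .
\]
So the auxiliary functional is
\begin{equation}\label{Jhat}
\hat J(u)=\E\int_0^TF(t,M_t+\xi_t,M_t)\,\nu(dt)-\gamma\E\|u\|^2 .
\end{equation}
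As in \cite{GMR}, we write $\mathcal V=\sup_\U J$ and $V=\sup_\U\hat J$. The two functionals agree on deterministic controls.

\section{Carryover effect of advertising: convolution form and optimality conditions}\label{s3}

Let $\mathsf b$ be the measure on $[0,\infty)$ with mass $b_0$ at $0$ and density $b_1(-t)$ on $(0,d]$. With $*$ the convolution on the half line, define
\begin{equation}\label{kern}
k_0=e^{a_0\cdot}*\mathsf b,\qquad k=e^{a\cdot}*\mathsf b,\qquad j=e^{a\cdot}*k_0,\qquad\text{so that}\quad k=k_0+a_1j .
\end{equation}
These functions are continuous on $[0,T]$ and positive on $(0,T]$. Since $e^{-a_0t}k_0(t)$ and $e^{-at}j(t)$ are nondecreasing,
\begin{equation}\label{kb}
\int_0^tk_0\le Ct\,k_0(t),\qquad\int_0^tj\le Ct\,j(t),\qquad j(t)\le Ct\,k_0(t).
\end{equation}
Let $\bar x$ be the mean goodwill under the null control. Variation of constants gives
\begin{equation}\label{conv}
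m=\bar x+k*z,\qquad X=m+k_0*(u-z)+\xi,\qquad M=\bar x+k*u .
\end{equation}
Thus the fluctuation $u-z$ acts through $k_0$ in the original problem and through $k$ in the auxiliary one. About $\bar x$ we only use that it is continuous, with $\bar x(0)=x_0$. In particular the linear costs $\beta_0u+\beta_1z$ of \cite{GMR} are covered. Shifting $u$ by the constant $(\beta_0+\beta_1)/2\gamma$ removes them from both problems, and only changes $\bar x$ and a common additive constant.

Let $u$ be optimal for $J$. Perturbations of zero mean do not change $z$ or $m$. Differentiating along them, we find a deterministic $\lambda\in L^2(0,T)$ such that, for a.e.\ $t$,
\begin{equation}\label{foc1}
u_t=\lambda_t+\E_t\int_t^Tk_0(s-t)A(s,X_s)\,\nu(ds),\qquad A(s,x):=\frac{F_x(s,x,m_s)}{2\gamma_0}.
\end{equation}
If $u$ is optimal for $\hat J$, then for a.e.\ $t$
\begin{equation}\label{foc2}
u_t=\E_t\int_t^Tk(s-t)\Psi(s,M_s,\xi_s)\,\nu(ds),\qquad\Psi(s,m,\xi):=\frac{(F_x+F_m)(s,m+\xi,m)}{2\gamma}.
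\end{equation}

We use Titchmarsh's theorem \cite{Ti} in the following form. \emph{Let $\kappa\in L^1(0,L)$ not vanish a.e.\ on any interval $(0,\varepsilon)$, and let $\varrho$ be a finite signed measure on $[0,L)$. If $\kappa*\varrho=0$ a.e.\ on $(0,L)$, then $\varrho=0$.} This is the classical statement for functions, applied to the distribution function of $\varrho$. It allows us to cancel the kernel under a conditional expectation.

\begin{lemma}\label{cancel}
Let $\kappa\in\{k_0,k\}$ and $t_1\in[0,T)$, and let $\Theta$ be progressively measurable on $[t_1,T]$ with $\sup_s\E|\Theta_s|<\infty$. If
\[
\E_t\int_t^T\kappa(s-t)\Theta_s\,\nu(ds)=0\quad\text{for a.e. }t\in(t_1,T),
\]
then $\Theta_s=0$ a.s.\ for $\nu$-a.e.\ $s\in(t_1,T]$.
\end{lemma}

\begin{proof}
Let $r\in(t_1,T)$ be rational, and let $G$ belong to a countable algebra which generates $\F_r$ up to null sets. Then $\int_t^T\kappa(s-t)\E[\one_G\Theta_s]\,\nu(ds)=0$ for a.e.\ $t\in(r,T)$. After reversing time, Titchmarsh's theorem gives $\E[\one_G\Theta_s]=0$ for $\nu$-a.e.\ $s>r$. Hence, for $\nu$-a.e.\ $s$, we have $\E_r\Theta_s=0$ for all rational $r\in(t_1,s)$. Let $r\uparrow s$ and use the left continuity of the Brownian filtration.
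\end{proof}

\begin{proposition}\label{det}
Let $z$ be a deterministic control and $m=\bar x+k*z$.
\begin{enumerate}
\item If $z$ is optimal for $J$, then $F_x(t,\cdot,m_t)$ is constant for $\nu$-a.e.\ $t$.
\item If $z$ is optimal for $\hat J$, then $(F_x+F_m)(t,\cdot,m_t)$ is constant for $\nu$-a.e.\ $t$.
\item Let $F$ be concave in $(x,m)$ and let $z$ be optimal among deterministic controls. If $F_x(t,\cdot,m_t)$ is constant for $\nu$-a.e.\ $t$, then $z$ is optimal for both $J$ and $\hat J$.
\end{enumerate}
\end{proposition}

\begin{proof}
Subtract the expectation from \eqref{foc1} and apply Lemma \ref{cancel}. We find that $A(t,m_t+\xi_t)$ is deterministic for $\nu$-a.e.\ $t$. Since $\xi_t$ is a nondegenerate Gaussian variable, 1 follows. In the same way, 2 follows from \eqref{foc2}.

In 3, the Hessian of $F$ is negative semidefinite, so $F_{xx}=0$ forces $F_{xm}=0$. Hence $F_x$ and $F_m$ are deterministic along the trajectory, and the derivatives of $J$ and $\hat J$ at $z$ vanish in the directions of zero mean. They vanish in the deterministic directions by hypothesis, and both functionals are concave.
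\end{proof}

\section{Common optimal controls of the original and the auxiliary problem}\label{s4}

\subsection{The main result and the strategy of proof}\label{s41}

\begin{theorem}\label{main}
Let Assumptions \ref{ass1} and \ref{ass2} hold, with $a_1\neq0$, and let $u$ be optimal for $J$. Suppose that $u$ is also optimal for $\hat J$ or, more generally, for a functional
\begin{equation}\label{Jtilde}
\E\int_0^T\tilde F(t,M_t+\xi_t,M_t)\,\nu(dt)-\tilde\gamma\,\E\|u\|^2-\E\langle\tilde\beta,u\rangle,
\end{equation}
where $\tilde F$ satisfies Assumption \ref{ass2}, $\tilde\gamma>0$ and $\tilde\beta\in L^2(0,T)$. Then $u$ is deterministic, and $F(t,\cdot,m_t)$ is affine for $\nu$-a.e.\ $t$.
\end{theorem}

The hypothesis $a_1\ne0$ cannot be dropped. If $a_1=0$ and $F$ is concave in $x$, any optimal control for $J$ maximizes \eqref{Jtilde} with $\tilde F(t,x,m)=F(t,x,m_t)$, $\tilde\gamma=\gamma_0$ and $\tilde\beta=-2\gamma_0\lambda$. Indeed this functional is concave, and \eqref{foc1} is its first order condition.

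The proof uses only first order conditions. For the moment let $a_1$ be arbitrary, and put $v=u-\lambda$. There are deterministic continuous functions $h,\hat h$ such that
\begin{align}
&v_t=\E_t\int_t^Tk_0(s-t)A(s,X_s)\,\nu(ds),&&X=h+k_0*v+\xi,\label{sys1}\\
&v_t-\E_t\int_t^Tk(s-t)\Psi(s,M_s,\xi_s)\,\nu(ds)\ \text{ is deterministic},&&M=\hat h+k*v,\label{sys2}
\end{align}
where $\Psi$ is now built from $\tilde F$ and $\tilde\gamma$. The functions $A$ and $\Psi$ are bounded at the origin and have bounded first and second space derivatives. We choose a version of $v$ for which \eqref{sys1} holds for every $t$. Write $\Psi_s=\Psi(s,M_s,\xi_s)$ and
\[
p_t=\E_t\int_t^Te^{a(s-t)}\Psi_s\,\nu(ds).
\]
By \eqref{kern} and Fubini's theorem, the conditional expectation in \eqref{sys2} equals
\[
\E_t\int_t^Tk_0(s-t)\big[\Psi_s+a_1p_s\one_{s<T}\big]\nu(ds).
\]
We subtract this from \eqref{sys1}, center, and apply Lemma \ref{cancel}. The result is that
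\begin{equation}\label{key}
A(s,X_s)-\Psi_s-a_1p_s\one_{s<T}\quad\text{is deterministic for $\nu$-a.e. }s .
\end{equation}

We shall differentiate \eqref{key} with respect to the past of the noise. If $A$ is not constant near $T$, we find two perturbations which move the pair $(X,M)$ in independent directions. A Wronskian identity for these two shows that $A_x(t,X_t)$, multiplied by an exponential, is a martingale which vanishes at $T$. This gives a contradiction.

\subsection{Feedback form and perturbations of the noise}\label{s42}

In this subsection only \eqref{sys1} is used. We introduce the forecast
\[
Y_t(s)=h(s)+\int_0^tk_0(s-r)v_r\,dr+e^{a_0(s-t)}\xi_t,\qquad s\in[t,T],
\]
which plays the role of the infinite dimensional state. We fix $t_0<T$ with $T-t_0$ small. How small it has to be, and the constants $C$ below, depend only on the kernels and on the bounds for $A_x$ and $A_{xx}$.

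\begin{lemma}\label{feed}
For $t\in[t_0,T]$ there is a function $\Phi(t,\cdot)$ on $C([t,T])$, depending measurably on $t$, such that
\begin{equation}\label{fb}
v_t=\Phi(t,Y_t)\quad\text{a.s.}
\end{equation}
The function $\Phi(t,0)$ is bounded, and the Fr\'echet derivative $D\Phi(t,\cdot)$ is bounded and Lipschitz, uniformly in $t$.
\end{lemma}

\begin{proof}
For $y\in C([t,T])$ and an adapted process $v'$ on $[t,T]$, put
\[
(\Gamma_yv')_s=\E_s\int_s^Tk_0(r-s)\,A\Big(r,\;y(r)+\int_t^rk_0(r-\tau)v'_\tau\,d\tau+\xi_r-e^{a_0(r-t)}\xi_t\Big)\nu(dr).
\]
Let $|v'|_n=\sup_s\|v'_s\|_{L^n(\Omega)}$. For $n=2$ and $n=\infty$,
\[
|\Gamma_yv'-\Gamma_{y'}v''|_n\le C\|y-y'\|_\infty+C(T-t_0)|v'-v''|_n .
\]
If $C(T-t_0)\le1/2$, the Picard iterates converge in $|\cdot|_2$ to a unique fixed point $v^y$, and $|v^y-v^{y'}|_\infty\le2C\|y-y'\|_\infty$. The linearized map is a contraction too. Since $A_{xx}$ is bounded, Taylor's formula shows that its fixed point, which is linear in $y'-y$, differs from $v^{y'}-v^y$ by at most $C\|y-y'\|_\infty^2$.

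The iterates from $0$ are measurable in $(t,y)$ and involve only the increments of $W$ after $t$. Hence $\Phi(t,y):=v^y_t$ is deterministic and has the stated regularity. For the same reason, the fixed point for a square integrable $\F_t$-measurable $y$ is obtained by substitution. By \eqref{sys1}, the restriction of $v$ to $[t,T]$ is the fixed point for $y=Y_t$.
\end{proof}

Given $v$ on $[0,t_0]$, equation \eqref{fb} is a Volterra equation with Lipschitz right-hand side. It has a unique solution $v[\xi]$ for every bounded measurable path $\xi$ on $[t_0,T]$, and Gronwall's lemma gives
\begin{equation}\label{L1}
\|v[\xi]-v[\xi']\|_{L^1(t_0,s)}\le C\|\xi-\xi'\|_{L^1(t_0,s)},\qquad s\in[t_0,T].
\end{equation}
This has the following consequence, for $t_0\le t<s\le T$.
\begin{itemize}
\item[(S)] Given $\F_t$, the support of $((k_0*v)_s,\xi_s)$ is $I\times\R$ for some closed interval $I$. In particular $X_s$ has full conditional support.
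\end{itemize}
Indeed, the conditional support of $\xi$ on $[t,s]$ is the connected set of all continuous paths starting at $\xi_t$. The pair is a continuous function of the path, so its support is the closure of its range. By \eqref{L1}, the endpoint $\xi_s$ can be moved at will with an arbitrarily small change of $(k_0*v)_s$.

For a bounded $\eta$, the map $\varepsilon\mapsto v[\xi+\varepsilon\eta]$ is differentiable, with difference quotients bounded by $C\|\eta\|_\infty$. Its derivative $w=w[\eta]$ at $0$ vanishes before $t_0$, and afterwards solves
\begin{equation}\label{var}
w_t=c_t\eta_t+D\Phi(t,Y_t)\Big[\int_{t_0}^tk_0(\cdot-r)w_r\,dr\Big],\qquad c_t:=D\Phi(t,Y_t)\big[e^{a_0(\cdot-t)}\big].
\end{equation}
The process $c$ is bounded and progressively measurable. Equation \eqref{var} defines $w[\eta]$ path by path also for random $\eta$. The map $\eta\mapsto w[\eta]$ is linear, with $\|w[\eta]\|_{L^1}\le C\|\eta\|_{L^1}$.

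If $\eta\in C_c^\infty(t_0,T)$ is deterministic, then $\xi+\varepsilon\eta$ is produced by the Cameron--Martin shift
\begin{equation}\label{shift}
W\mapsto W+\frac\varepsilon\sigma\int_0^\cdot(\dot\eta-a_0\eta)\,dt ,
\end{equation}
which preserves null sets.

\begin{lemma}\label{two}
Suppose that
\begin{itemize}
\item[\rm(N)] for every $t<T$, the set of $s\in(t,T]$ such that $A(s,\cdot)$ is not constant has positive $\nu$-measure.
\end{itemize}
Then there are $t_2\in(t_0,T)$, an event $\Omega_2\in\F_{t_2}$ of positive probability, and bounded $\F_{t_2}$-measurable random functions $\eta_1,\eta_2$ supported in $[t_0,t_2]$, with the following property. On $\Omega_2$, for all $t\in[t_2,T]$, the vectors
\[
\big((k_0*w[\eta_i])(t),\ (j*w[\eta_i])(t)\big),\qquad i=1,2,
\]
have positive entries and are linearly independent.
\end{lemma}

\begin{proof}
\emph{Step 1. If $t\in[t_0,T)$ and $G\in\F_t$ has positive probability, then so has $G\cap\{\int_t^T|c|>0\}$.}

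Suppose not, and take $\eta\in C_c^\infty(t,T)$. The shift \eqref{shift} does not affect $G$. So, for each $\varepsilon$, the coefficient $c$ computed along $\xi+\varepsilon\eta$ vanishes a.e.\ on $(t,T)\times G$. By \eqref{var} and Fubini's theorem, a.s.\ on $G$ the Lipschitz map $\varepsilon\mapsto v[\xi+\varepsilon\eta]\in L^1$ has zero derivative a.e. Hence $v[\xi+\eta]=v[\xi]$.

We let $\eta$ run over a countable set which is dense in $L^1(t,T)$ and use \eqref{L1}. This gives $v[\xi]=v[\xi\one_{[t_0,t]}]$ a.s.\ on $G$, so $\one_Gv$ is $\F_t$-measurable. By \eqref{sys1}, Lemma \ref{cancel} applies to $\Theta_s=\one_G\big(A(s,X_s)-\E_tA(s,X_s)\big)$. Thus $\one_GA(s,X_s)$ is $\F_t$-measurable for $\nu$-a.e.\ $s>t$. By (S), $A(s,\cdot)$ is constant for these $s$, against (N).

\emph{Step 2. Perturbations with a sign.}

For an interval $I\subset[t_0,T]$ take $\eta=\operatorname{sign}(c)\one_I$, and put $\rho=|c|\one_I$ and $w=w[\eta]$. By \eqref{var} and Gronwall's lemma, $|w-\rho|\le C\,(1*\rho)$. For $\kappa\in\{k_0,j\}$, we deduce from \eqref{kb} that
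\[
|\kappa*(w-\rho)|\le C\,(\kappa*1)*\rho\le C(T-t_0)\,\kappa*\rho .
\]
Since $T-t_0$ is small,
\begin{equation}\label{sand}
\tfrac12\,\kappa*\rho\le\kappa*w\le2\,\kappa*\rho,\qquad\kappa\in\{k_0,j\}.
\end{equation}

\emph{Step 3. An early and a late perturbation.}

By Step 1 there is $t_1\in(t_0,T)$ such that $\int_{t_0}^{t_1}|c|>0$ with positive probability. Define $\eta_1,\rho_1,w_1$ as in Step 2, with $I=[t_0,t_1]$. On that event, $k_0*\rho_1$ and $j*\rho_1$ are positive and continuous on $[t_1,T]$, and they are $\F_{t_1}$-measurable. By \eqref{sand} there are a number $\theta>0$ and an event $\Omega_1\in\F_{t_1}$ of positive probability on which
\[
j*w_1\ge\theta\,k_0*w_1>0\quad\text{on }[t_1,T].
\]
Choose $s\in(t_1,T)$ with $4C(T-s)<\theta$, where $C$ is the constant in \eqref{kb}. By Step 1 there is $t_2\in(s,T)$ such that $\Omega_2=\Omega_1\cap\{\int_s^{t_2}|c|>0\}$ has positive probability. Define $\eta_2,w_2$ with $I=[s,t_2]$. On $\Omega_2$, \eqref{kb} and \eqref{sand} give
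\[
0<j*w_2\le4C(T-s)\,k_0*w_2<\theta\,k_0*w_2\quad\text{on }[t_2,T].
\]
The two vectors therefore have different slopes.
\end{proof}

\subsection{The Wronskian identity and the proof of the main result}\label{s43}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to show that $A(s,\cdot)$ is constant for $\nu$-a.e.\ $s$, since $u$ is then deterministic by \eqref{foc1}.

\emph{Step 1. Reduction to} (N). Let $T'\in[0,T]$ be the smallest time such that $A(s,\cdot)$ is constant for $\nu$-a.e.\ $s>T'$, and suppose that $T'>0$. If $T'=T$, then (N) holds. If $T'<T$, then $v$ is deterministic after $T'$ by \eqref{sys1}. By \eqref{sys2} and Lemma \ref{cancel}, $\Psi_s$ is deterministic for $\nu$-a.e.\ $s>T'$. So the interval $(T',T]$ contributes only deterministic terms to \eqref{sys1} and \eqref{sys2}. We subtract from $v$ its contribution to \eqref{sys1}, and change $h,\hat h$ accordingly. This yields a system of the same form on $[0,T']$, with zero terminal data, which satisfies (N). Hence we may assume (N), and we look for a contradiction.

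\emph{Step 2. Differentiation of \eqref{key}.} Take $t_2$ and $\Omega_2$ from Lemma \ref{two}, and put
\[
q_t=A_x(t,X_t),\qquad\hat q_t=\Psi_m(t,M_t,\xi_t).
\]
For $w=w[\eta]$ and $t\in[t_2,T]$ define
\[
y=k_0*w,\qquad\hat y=k*w,\qquad\zeta=j*w,\qquad P_t=\E_t\int_t^Te^{a(s-t)}\hat q_s\hat y_s\,\nu(ds).
\]
First let $\eta\in C_c^\infty(t_0,t_2)$ be deterministic. The shift \eqref{shift} changes neither $\xi$ nor the increments of $W$ after $t_2$. In particular it commutes with $\E_t$ for $t\ge t_2$. We compose \eqref{key} with the shift and differentiate at $\varepsilon=0$, by bounded convergence. We get
\begin{equation}\label{lin}
q\,y-\hat q\,\hat y=a_1P\quad\text{a.e.\ on }(t_2,T),\qquad q_Ty_T=\hat q_T\hat y_T=P_T .
\end{equation}
These relations are linear in $\eta$. They are preserved under multiplication of $\eta$ by bounded $\F_{t_2}$-measurable variables, and under limits in $L^1(\Omega\times(t_0,t_2))$. So they hold for $\eta_1$ and $\eta_2$. We attach the index $i$ to the processes corresponding to $\eta_i$, which are all bounded.

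\emph{Step 3. The Wronskian.} By the definition of $P_i$ and by \eqref{lin}, there is a bounded continuous martingale $N_i$ on $[t_2,T]$ such that
\begin{equation}\label{dP}
dP_i=-(aP_i+\hat q\,\hat y_i)\,dt+dN_i=-(a_0P_i+q\,y_i)\,dt+dN_i .
\end{equation}
Moreover, by \eqref{kern},
\[
\dot y_i=a_0y_i+\mathsf b*w_i,\qquad\dot{\hat y}_i=a\hat y_i+\mathsf b*w_i,\qquad\hat y_i-y_i=a_1\zeta_i,\qquad\dot\zeta_i=a\zeta_i+y_i .
\]
Using the two forms of \eqref{dP}, we find that the processes $P_1y_2-P_2y_1$ and $P_1\hat y_2-P_2\hat y_1$ have the same drift, namely
\[
P_1\,(\mathsf b*w_2)-P_2\,(\mathsf b*w_1).
\]
Both vanish at $T$ by \eqref{lin}. Their difference is then a bounded martingale with zero terminal value. Since $a_1\ne0$, this means that
\begin{equation}\label{wr}
P_1\zeta_2=P_2\zeta_1\quad\text{on }[t_2,T].
\end{equation}

\emph{Step 4. Conclusion.} We work on $\Omega_2$. There $\zeta_1>0$, and the vectors $(y_i,\hat y_i)$, $i=1,2$, are independent because $a_1\neq0$. Put $\pi=P_1/\zeta_1$. By \eqref{wr}, $P_i=\pi\zeta_i$ for both $i$, and the first relation in \eqref{lin} becomes
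\[
(q+\pi)\,y_i=(\hat q+\pi)\,\hat y_i,\qquad i=1,2 .
\]
By independence, $q=-\pi$ a.e.\ on $(t_2,T)$. In particular the continuous process $\pi$ is bounded. In the same way, the second relation in \eqref{lin} gives $q_T=0$, and so $\pi_T=0$. By \eqref{dP},
\[
d\pi=\Big[-a_0\pi-q\frac{y_1}{\zeta_1}-\pi\Big(a+\frac{y_1}{\zeta_1}\Big)\Big]dt+\frac{dN_1}{\zeta_1}=-(a_0+a)\pi\,dt+\frac{dN_1}{\zeta_1}.
\]
So $\one_{\Omega_2}e^{(a_0+a)t}\pi_t$ is a bounded martingale on $[t_2,T]$ which vanishes at $T$. It is therefore zero. We have shown that $A_x(t,X_t)=0$ a.s.\ on $\Omega_2$, for $\nu$-a.e.\ $t\in(t_2,T]$. Since $\Omega_2\in\F_{t_2}$, property (S) gives $A_x(t,\cdot)\equiv0$ for these $t$. This contradicts (N).
\end{proof}

\subsection{The rewards for which the auxiliary problem is exact}\label{s44}

Let now $f$ be independent of $t$. The problem started at time $t$ from $(x_0,\delta)$ is then the problem of Section \ref{s2} with horizon $T-t$. So the hypothesis below holds whenever the two problems share an optimal control from every initial time and goodwill.

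\begin{theorem}\label{class}
Let Assumptions \ref{ass1} and \ref{ass2} hold, with $f$ independent of $t$, and fix $\delta$. Suppose that, for every $x_0\in\R$, there are arbitrarily short horizons for which $J$ and $\hat J$ have a common optimal control. Then one of the following holds.
\begin{enumerate}
\item[\rm(I)] Each of $f,g$ has the form $\alpha x+\psi(m)$, with $\alpha\in\R$.
\item[\rm(II)] $a_1=0$, and each of $f,g$ has the form
\[
-q\big[(\gamma_0+\gamma_1)x^2-\gamma_1(x-m)^2\big]+\text{an affine function},\qquad q\in\R .
\]
\end{enumerate}
Conversely, in both cases, for every horizon and initial datum, each optimal control for $J$ is optimal for $\hat J$. In case {\rm(II)}, if the two constants $q$ are nonnegative and not both zero, the optimal control exists, is unique, and is not deterministic.
\end{theorem}

\begin{proof}
Fix $x_0$, and let $T\to0$ along the horizons in the statement. By \eqref{foc2},
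\[
\sup_t\|u_t\|_{L^2(\Omega)}\le C\big(1+T\sup_t\|u_t\|_{L^2(\Omega)}\big)<\infty .
\]
So these norms stay bounded, and $\sup_s|m_s-x_0|\to0$. Below, $F$ stands for $f$ when $s<T$ and for $g$ when $s=T$. Suppose that a linear relation between the second derivatives of $F$ holds on the line $\R\times\{m_s\}$, for $\nu$-a.e.\ $s$ near $T$, for all these horizons and all $x_0$. By continuity it then holds on $\R^2$, for both $f$ and $g$.

If $a_1\ne0$, Theorem \ref{main} and Proposition \ref{det} give $F_{xx}=F_{xm}=0$ on these lines. This yields (I).

Let $a_1=0$, so that $k=k_0$ and $X=M+\xi$. For small $T$ we can take $t_0=0$ in Subsection \ref{s42}. By (S), the support of $(X_s,M_s)$ is $\R\times I_s$, where $I_s$ is a closed interval containing $m_s=\E M_s$. By \eqref{key}, for $\nu$-a.e.\ $s$,
\begin{equation}\label{fe}
\frac{F_x(x,m_s)}{\gamma_0}-\frac{(F_x+F_m)(x,m)}{\gamma}\quad\text{is constant for }(x,m)\in\R\times I_s .
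\end{equation}
Differentiating in $x$ at $m=m_s$, we obtain $\gamma_1F_{xx}=\gamma_0F_{xm}$, which therefore holds everywhere. Hence each of $f,g$ has the form $\Xi(\gamma_0x+\gamma_1m)+\psi(m)$. If both functions $\Xi$ are affine, we are in case (I).

Otherwise (N) holds, whatever $x_0$ and $T$ are. We claim that $I_s$ is not a point for $s\in[t_2,T]$, with $t_2$ as in Lemma \ref{two}. If $M_s$ were deterministic, then $(k_0*w[\eta])(s)$ would vanish a.s.\ for each $\eta\in C_c^\infty(0,T)$. By density it would vanish a.s.\ for all bounded $\eta$ at once, which Lemma \ref{two} excludes. So we can differentiate \eqref{fe} in $m$, and we obtain $F_{xm}+F_{mm}=0$, again everywhere. This reads
\[
\gamma_1\gamma\,\Xi''(\gamma_0x+\gamma_1m)+\psi''(m)=0,
\]
so $\Xi''$ and $\psi''$ are constant. Then $(F_{xx},F_{xm},F_{mm})$ is a constant multiple of $(\gamma_0,\gamma_1,-\gamma_1)$, which is (II).

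For the converse write $u=z+w$ with $\E w=0$. In case (I), let $J_0$ be the restriction of $J$ to deterministic controls. Then
\[
J(u)=J_0(z)-\gamma_0\E\|w\|^2,\qquad\hat J(u)=\E[J_0(u)].
\]
An optimal control for $J$ is thus a deterministic maximizer of $J_0$, and it maximizes $\hat J$.

In case (II), let $q(t)$ be the constant of $f$ for $t<T$ and that of $g$ for $t=T$, and put
\[
Q(w)=\E\|w\|^2+\E\int_0^Tq\,(k*w+\xi)^2d\nu .
\]
By \eqref{conv}, with the same functional $J_1(z)=-\gamma\|z\|^2-\gamma\int q\,m^2d\nu+\text{affine terms}$,
\[
J(u)=J_1(z)-\gamma_0Q(w),\qquad\hat J(u)=J_1(z)-\gamma Q(w)+\gamma_1\E\int_0^Tq\,\xi^2d\nu .
\]
The two functionals have the same maximizers. If $q\ge0$ they are strongly concave, so there is exactly one. By Proposition \ref{det}, it is not deterministic unless $q\equiv0$.
\end{proof}

The quadratic form in (II) is indefinite. So, for $q\ne0$, it violates the linear upper bound on the rewards imposed in \cite[Assumption 2.2]{GMR}, even when both problems are well posed. Under that bound only (I) remains.

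\section{Comparison of the two value functions}\label{s5}

Neither value dominates the other for all rewards. Take $f=0$. If $g=-(x-m)^2$, the null control is optimal for $\hat J$ but, by Proposition \ref{det}, not for $J$. Hence $V<\mathcal V$. If $g=m(x-m)$, the roles are exchanged and $V>\mathcal V$. For additive rewards there is an exact criterion. Define on $L^2(0,T)$ the invertible operator
\[
Sw=w+a_1e^{a\cdot}*w,\qquad\text{so that}\quad k*w=k_0*Sw .
\]

\begin{theorem}\label{comp}
Let Assumption \ref{ass1} hold, and fix $T$, $x_0$ and $\delta$. The following are equivalent.
\begin{enumerate}
\item $V\le\mathcal V$ for every reward $F=\phi(t,x)+\psi(t,m)$ satisfying Assumption \ref{ass2}, with $\psi$ concave in $m$.
\item $\gamma_0\|S\|^2\le\gamma$.
\item The solution of $\gamma_1\ddot R=(\gamma a^2-\gamma_0a_0^2)R$ with $R(0)=0$, $\dot R(0)=1$ is positive on $(0,T]$, and
\[
\gamma_1\dot R(T)\ge(\gamma a-\gamma_0a_0)R(T).
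\]
\end{enumerate}
If they fail, then $\mathcal V<V<\infty$ for some running reward $\phi(t,x)$ which is smooth and Lipschitz in $x$, with $\psi=0$ and $g=0$.
\end{theorem}

\begin{proof}
\emph{2 is equivalent to 3.} The function $y=e^{a\cdot}*w$ ranges over the elements of $H^1(0,T)$ with $y(0)=0$. We have $w=\dot y-ay$ and $Sw=\dot y-a_0y$. Therefore
\begin{equation}\label{form}
\gamma\|w\|^2-\gamma_0\|Sw\|^2=\int_0^T\big[\gamma_1\dot y^2+(\gamma a^2-\gamma_0a_0^2)y^2\big]dt-(\gamma a-\gamma_0a_0)\,y(T)^2 .
\end{equation}
If $R>0$ on $(0,T]$, this equals
\[
\gamma_1\int_0^T\Big(\dot y-\frac{\dot R}Ry\Big)^2dt+\Big(\gamma_1\frac{\dot R(T)}{R(T)}-\gamma a+\gamma_0a_0\Big)y(T)^2,
\]
and the first term vanishes for $y=R$. If instead $R(t')=0$ for some $t'\in(0,T]$, the form \eqref{form} vanishes at $y=R\one_{[0,t']}$. Were the form nonnegative, this $y$ would solve the Euler equation with its Robin condition at $T$. This is impossible because $\dot R(t')\ne0$.

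\emph{2 implies 1.} Let $u=z+w$ with $\E w=0$, and put $u'=z+Sw\in\U$. By \eqref{conv}, the goodwill of $u'$ in the original problem equals the goodwill $M+\xi$ of $u$ in the auxiliary one, and its mean is $\E M$. The cost of $u'$ is $\gamma\|z\|^2+\gamma_0\E\|Sw\|^2\le\gamma\E\|u\|^2$. Jensen's inequality for $\psi$ gives $J(u')\ge\hat J(u)$.

\emph{If 2 fails, so does 1.} We build a reward with two equally good advertising paths. The manager gains by choosing between them according to the early noise, while the planner loses by dividing the shops between them.

\emph{Step 1. The two paths.} Let $K,K_0$ be the convolutions by $k,k_0$ on $L^2(0,T)$. We claim that there is $\mu\in C_c^\infty(0,T)$ such that, with $\ell=K^*\mu$ and $\ell_0=K_0^*\mu=(S^*)^{-1}\ell$,
\begin{equation}\label{mu}
L:=\frac{\|\ell\|^2}{4\gamma}>L_0:=\frac{\|\ell_0\|^2}{4\gamma_0},\qquad k*\ell>0\ \text{ on }(0,T],\qquad\kappa:=\langle\mu,e^{a_0\cdot}\rangle\ne0 .
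\end{equation}
The operator $S^*S-I$ is compact and $\|S\|>1$, so $\|S\|^2$ is an eigenvalue of $S^*S$. Its eigenvectors are the nontrivial zeros of the nonnegative form $\|S\|^2\|w\|^2-\|Sw\|^2$. In terms of $y$, this form is of the type \eqref{form}, and it is unchanged when $y$ is replaced by $|y|$. So there is an eigenvector $w_*$ with $y_*=e^{a\cdot}*w_*\ge0$. The Euler equation and the Robin condition show that $y_*$ is smooth, that $y_*>0$ on $(0,T]$, and that $w_*(0)=\dot y_*(0)>0$. Moreover
\[
\|(S^*)^{-1}w_*\|^2=\frac{\|w_*\|^2}{\|S\|^2}<\frac{\gamma_0}\gamma\|w_*\|^2 .
\]
By the Hahn--Banach and Titchmarsh theorems, the functions $K^*\mu$ with $\mu\in C_c^\infty(0,T)$ are uniformly dense in the continuous functions which vanish at $T$. So we can take $\ell$ close to $w_*$, both in $L^2(0,T)$ and uniformly on $[0,T/2]$. Then $L>L_0$ and $e^{a\cdot}*\ell>0$ on $(0,T]$, whence $k*\ell>0$ there. A further small change of $\mu$ gives $\kappa\ne0$. This proves \eqref{mu}.

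Put $u^*=\ell/2\gamma$. Choose $I=[t_*,T]$, with $t_*>0$, containing the support of $\mu$, and $\rho>0$ such that $k*u^*\ge7\rho$ on $I$. Let $\omega$ be smooth with $\omega(x)=|x|$ for $|x|\ge\rho$. Let $\chi\colon\R\to[0,1]$ be smooth, equal to $1$ on $[-4\rho,4\rho]$ and to $0$ outside $(-5\rho,5\rho)$. For a large $\Lambda$, fixed in Step 2, define
\[
\phi(t,x)=\mu(t)\,\omega(x)-\Lambda\one_I(t)\,\chi(x).
\]
Our reward is $\varepsilon^{-2}\phi(t,\varepsilon(x-\bar x_t))$ with $\varepsilon$ small. We multiply controls and centered states by $\varepsilon$, and both functionals by $\varepsilon^2$. This reduces us to the reward $\phi$, with $\bar x=0$ and noise $\varepsilon\xi$. Both values are finite because $\phi$ has linear growth. Let $G=\{\|\varepsilon\xi\|_\infty\le\rho\}$. By Gaussian tail bounds,
\begin{equation}\label{tail}
\E\big[(1+\|\varepsilon\xi\|_\infty)\one_{G^c}\big]=o(\varepsilon^2).
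\end{equation}

\emph{Step 2. $\mathcal V\le L+o(\varepsilon^2)$.} In this step the constants do not depend on $\Lambda$, on $\varepsilon\le1$, or on the control. Let $u=z+w$, with $\E w=0$ and $J(u)\ge0$. Since $\phi\le C(1+|x|)$, we have $\|z\|\le C$. Let $\varsigma=1$ if $X_T\ge0$ and $\varsigma=-1$ otherwise, and put $\bar\varsigma=\E\varsigma$. We claim that, for $\Lambda$ large, on $G$
\begin{equation}\label{path}
\int_0^T\phi(t,X_t)\,dt-\gamma_0\|w\|^2-\bar\varsigma\langle\ell_0,w\rangle\le\varsigma\langle\ell,z\rangle+(\varsigma-\bar\varsigma)^2L_0+\varepsilon\varsigma\langle\mu,\xi\rangle .
\end{equation}
If $|X|\ge\rho$ on $I$, the integral is at most
\[
\varsigma\langle\mu,X\rangle=\varsigma\big(\langle\ell,z\rangle+\langle\ell_0,w\rangle+\varepsilon\langle\mu,\xi\rangle\big),
\]
and \eqref{path} follows by completing the square in $w$.

Otherwise $|X-\varepsilon\xi|<2\rho$ at some point of $I$. The function $X-\varepsilon\xi$ has $H^1$ norm at most $C(1+\|w\|)$. So $|X|\le4\rho$ on a subset of $I$ of measure at least $C^{-1}(1+\|w\|)^{-2}$. The left side of \eqref{path} is then at most
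\[
C(1+\|w\|)-\gamma_0\|w\|^2-C^{-1}\Lambda(1+\|w\|)^{-2}.
\]
This tends to $-\infty$ as $\Lambda\to\infty$, uniformly in $w$, while the right side is at least $-C$. The claim follows, and we fix such a $\Lambda$.

Off $G$, inequality \eqref{path} holds after adding $C(1+\|\varepsilon\xi\|_\infty)$ to the right side. We take expectations and subtract $\gamma\|z\|^2$. Using \eqref{tail} and $\bar\varsigma\langle\ell,z\rangle-\gamma\|z\|^2\le\bar\varsigma^2L$, we get
\[
J(u)\le L-(1-\bar\varsigma^2)(L-L_0)+\varepsilon\,\E\big[(\varsigma-\bar\varsigma)\langle\mu,\xi\rangle\big]+o(\varepsilon^2).
\]
Now $\E|\varsigma-\bar\varsigma|=1-\bar\varsigma^2$ and $|\varsigma-\bar\varsigma|\le2$. Hence
\[
J(u)\le L+2\,\E\big(\varepsilon|\langle\mu,\xi\rangle|-(L-L_0)\big)^++o(\varepsilon^2)=L+o(\varepsilon^2),
\]
uniformly in $u$.

\emph{Step 3. $V\ge L+c\,\varepsilon^2$ for some $c>0$.} Let $\tau=\theta\varepsilon^2$ and $\varsigma=\operatorname{sign}(\kappa\xi_\tau)$, and use the control $u=\varsigma u^*\one_{(\tau,T]}$. For small $\varepsilon$ we have $\tau<t_*$ and, on $G$, $\varsigma(M+\varepsilon\xi)\ge5\rho$ on $I$. So on $G$ the integral of $\phi$ equals $\varsigma\langle\mu,M+\varepsilon\xi\rangle$. Also $\langle\ell,u^*\rangle-\gamma\|u^*\|^2=L$ and $\E_\tau\langle\mu,\xi\rangle=\kappa e^{-a_0\tau}\xi_\tau$. By \eqref{tail},
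\[
\hat J(u)\ge L-C\tau+\varepsilon|\kappa|e^{-a_0\tau}\E|\xi_\tau|-o(\varepsilon^2)\ge L+\big(C^{-1}\sqrt\theta-C\theta\big)\varepsilon^2-o(\varepsilon^2).
\]
We fix $\theta$ so small that the bracket is positive. Then $V>\mathcal V$ for small $\varepsilon$.
\end{proof}

The criterion does not depend on $b_0$, $b_1$, $\sigma$ or the initial datum. It holds for every horizon when goodwill depreciates and the shops compete, that is, when $a_0\le0$ and $a_1\le0$. Indeed, in that case
\[
\|Sw\|^2-\|w\|^2=a_1y(T)^2+(a_0^2-a^2)\|y\|^2\le0 .
\]
If instead a positive spillover offsets the depreciation, $a_1=-a_0>0$, then $R$ is a sine function and the criterion fails for long horizons.

\begin{thebibliography}{99}

\bibitem{An} F. Antonelli, \textit{Backward-forward stochastic differential equations}, Ann. Appl. Probab. 3 (1993), 777--793.

\bibitem{Bi} J.-M. Bismut, \textit{Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions}, Z. Wahrsch. Verw. Gebiete 56 (1981), 469--505.

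\bibitem{CGKPR} A. Cosso, F. Gozzi, I. Kharroubi, H. Pham, M. Rosestolato, \textit{Optimal control of path-dependent McKean--Vlasov SDEs in infinite-dimension}, Ann. Appl. Probab. 33 (2023), 2863--2918.

\bibitem{DGSW} F. de Feo, F. Gozzi, A. \'Swi\c{e}ch, L. Wessels, \textit{Stochastic optimal control of interacting particle systems in Hilbert spaces and applications}, arXiv:2511.21646.

\bibitem{DFJ} E. Dockner, G. Feichtinger, S. J{\o}rgensen, \textit{Tractable classes of nonzero-sum open-loop Nash differential games: theory and examples}, J. Optim. Theory Appl. 45 (1985), 179--197.

\bibitem{Fe} C. Fershtman, \textit{Identification of classes of differential games for which the open loop is a degenerate feedback Nash equilibrium}, J. Optim. Theory Appl. 55 (1987), 217--231.

\bibitem{GM} F. Gozzi, C. Marinelli, \textit{Stochastic optimal control of delay equations arising in advertising models}, in: Stochastic partial differential equations and applications VII, Chapman \& Hall/CRC, 2006, 133--148.

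\bibitem{GMS} F. Gozzi, C. Marinelli, S. Savin, \textit{On controlled linear diffusions with delay in a model of optimal advertising under uncertainty with memory effects}, J. Optim. Theory Appl. 142 (2009), 291--321.

\bibitem{GMR} F. Gozzi, F. Masiero, M. Rosestolato, \textit{An optimal advertising model with carryover effect and mean field terms}, arXiv:2402.01015.

\bibitem{Ka} R. E. Kalman, \textit{When is a linear control system optimal?}, J. Basic Eng. 86 (1964), 51--60.

\bibitem{La} J.-J. Laffont, \textit{Macroeconomic constraints, economic efficiency and ethics: an introduction to Kantian economics}, Economica 42 (1975), 430--437.

\bibitem{NA} M. Nerlove, K. J. Arrow, \textit{Optimal advertising policy under dynamic conditions}, Economica 29 (1962), 129--142.

\bibitem{RR} M. Ricciardi, M. Rosestolato, \textit{Mean field games incorporating carryover effects: optimizing advertising models}, arXiv:2403.00413.

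\bibitem{Ro} J. E. Roemer, \textit{Kantian equilibrium}, Scand. J. Econ. 112 (2010), 1--24.

\bibitem{SW} A. \'Swi\c{e}ch, L. Wessels, \textit{Mean field games in Hilbert spaces with degenerate diffusion: a viscosity solution approach}, arXiv:2605.12690.

\bibitem{Ti} E. C. Titchmarsh, \textit{The zeros of certain integral functions}, Proc. London Math. Soc. (2) 25 (1926), 283--302.

\bibitem{Yo} J. Yong, \textit{Linear-quadratic optimal control problems for mean-field stochastic differential equations}, SIAM J. Control Optim. 51 (2013), 2809--2838.

\end{thebibliography}
\end{document}
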